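# Sharp Gauge Thresholds for the Maximum Rule at Points of Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximum rule of Kruger and López approximates a Fréchet Φ-subgradient of a supremum function, with an error of order α, by a combination of fewer than Φ(α) subgradients of the individual functions. We determine how far the number of terms can be reduced when the functions are uniformly Lipschitz on an Asplund space $X$ and their supremum is Fréchet differentiable at the reference point. For every gauge Φ, the worst-case number of terms is either 1 or $\dim X$. In infinite dimensions, one term always suffices if $\Phi(\alpha)=o(\log(1/\alpha))$, and for all other gauges no bounded number does. In dimension $n$, one term always suffices if Φ grows more slowly than every power of $1/\alpha$, and for all other gauges the exact number is $n$. The same thresholds decide whether one Lagrange multiplier suffices in spaces of dimension at least three, when the objective and the supremum of uniformly Lipschitz constraints have nonzero derivatives.

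## 1 Introduction

This article is motivated by a question about optimization problems with infinitely many constraints: how many of the constraints must appear in a multiplier rule?

Kruger and López [1, 2] measure the size of finite subcollections by a *gauge function* Φ. A related growth restriction appears in [3]. A subgradient of $f=\sup_{i\in I}f_i$ is a Φ-subgradient if the subgradient inequality can be verified, with arbitrarily small tolerances α, using fewer than Φ(α) of the functions. The maximum rule [2, Corollary 5.3] passes this bound on to the dual representation of the subgradient. It does not say whether so many dual terms are needed.

Later rules for nonconvex suprema dispense with finite generation; see Ledyaev and Treiman [4], Mordukhovich and Nghia [5], and Pérez-Aros [6]. The general estimates in [5, 6] involve weak\* closures, and the number of terms in [6, Theorem 3.8] is the Carathéodory bound $\dim X+1$. In spaces of nontrivial type, Maurey's lemma [7] shortens a convex combination to a length polynomial in the inverse error. Ivanov and Kadets [8] give matching lower bounds for the exponent. These counts apply to arbitrary sets of vectors and make no use of the gauge.

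We study the case in which one would most expect a single term to suffice: the functions are uniformly Lipschitz and $f$ is differentiable at the reference point. Theorem 3.1 gives the exact worst-case number of terms for every Asplund space and every gauge. This number jumps from 1 to $\dim X$. The jump occurs at logarithmic growth of Φ in infinite dimensions and at polynomial growth in finite dimensions. To our knowledge, these thresholds have not been identified before.

The article is organized as follows. Section 2 fixes the notation. Section 3 states the main result and proves lower bounds for the gauge. These bounds hold without differentiability, at the price of an additional term. In Section 4 we construct, in every infinite dimensional Asplund space, a collection whose supremum is identically zero and for which the estimate of [2] is attained up to a constant factor. Section 5 treats finite dimensions, and Section 6 treats optimality conditions.

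## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Asplund space. We write $B_r(x)$ for the closed ball, $B_r:=B_r(0)$, and $\partial^F$ for the Fréchet subdifferential. At a local maximum point $x$ of φ, one has $\partial^F\varphi(x)\subset\{0\}$.

We use Ekeland's variational principle and the *fuzzy sum rule* [9, Theorem 2.33]. The latter concerns a Lipschitz function $\varphi_1$ and a lower semicontinuous function $\varphi_2$ whose sum has a finite local minimum at $x$. For any $\varepsilon>0$, it provides $x_j\in B_\varepsilon(x)$ and $x_j^*\in\partial^F\varphi_j(x_j)$ with $\|x_1^*+x_2^*\|<\varepsilon$. Lipschitz functions on $X$ are Fréchet subdifferentiable on a dense set.

Let $f_i:X\to\mathbb R$ ($i\in I$) be uniformly Lipschitz near $\bar x$. Put
$$f:=\sup_{i\in I}f_i,\qquad f_J:=\max_{i\in J}f_i,$$
and assume $f(\bar x)<\infty$. The letter $J$ always denotes a nonempty finite subset of $I$. The sets of active and ε-active indices are
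$$I_0:=\{i\mid f_i(\bar x)=f(\bar x)\},\qquad I_\varepsilon:=\Big\{i\ \Big|\ \sup_{B_\varepsilon(\bar x)}f_i\ge f(\bar x)-\varepsilon\Big\}.$$
A gauge is any function $\Phi:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$.

**Definition 2.1** ([2, Definition 5.1]) An element $x^*\in X^*$ is a *Fréchet Φ-subgradient* of $f$ at $\bar x$ iff there are arbitrarily small $\alpha>0$ for which one can find $\rho>0$ and $J$ with $|J|<\Phi(\alpha)$ such that
$$f_J(x)-f(\bar x)-\langle x^*,x-\bar x\rangle+\alpha\|x-\bar x\|>0\quad\forall x\in B_\rho(\bar x)\setminus\{\bar x\}.$$
When $\Phi\equiv+\infty$, the subgradient is called *finitely generated*.

**Theorem 2.1** ([2, Corollary 5.4]) *If $x^*$ is a finitely generated subgradient of $f$ at $\bar x$, then for any $\varepsilon>0$ there are $J\subset I_\varepsilon$, $x_i\in B_\varepsilon(\bar x)$, $x_i^*\in\partial^Ff_i(x_i)$ and $\lambda_i\ge0$ such that*
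$$\Big\|x^*-\sum_{i\in J}\lambda_ix_i^*\Big\|<\varepsilon,\qquad\sum_{i\in J}\lambda_i=1.\tag{1}$$

When $I$ is finite, this applies to every Fréchet subgradient of $f$.

## 3 Maximum Rule

We say that the maximum rule *holds with $m$ terms* iff the conclusion of Theorem 2.1 holds with $|J|\le m$ for every ε.

**Definition 3.1** Consider all collections on $X$ that are uniformly Lipschitz near a point $\bar x$, for which $f$ is Fréchet differentiable at $\bar x$ and $\nabla f(\bar x)$ is a Φ-subgradient. We denote by $m(X,\Phi)$ the least positive integer $m$ such that the maximum rule for $\nabla f(\bar x)$ holds with $m$ terms for all of them. If there is no such integer, $m(X,\Phi):=\infty$.

**Definition 3.2** A gauge Φ is *slow* for $X$ iff, as $\alpha\downarrow0$,

- $\Phi(\alpha)/\log(1/\alpha)\to0$, in the case $\dim X=\infty$;
- $\alpha^s\Phi(\alpha)\to0$ for every $s>0$, in the case $\dim X<\infty$.

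**Theorem 3.1** *For every Asplund space $X\neq\{0\}$ and every gauge Φ,*
$$m(X,\Phi)=\begin{cases}1&\text{if }\Phi\text{ is slow for }X,\\ \dim X\in\mathbb N\cup\{\infty\}&\text{otherwise.}\end{cases}$$

The theorem combines Corollaries 3.2, 4.1 and 5.1. Their proofs compare a sequence of primal constants with a sequence of dual ones.

Fix $x^*\in\partial^Ff(\bar x)$. After a translation and the subtraction of an affine function, we may assume
$$\bar x=0,\qquad f(0)=0,\qquad x^*=0.$$
Let $L>0$ be a common Lipschitz modulus near 0 of the functions so normalized. We assume $I_0\ne\emptyset$, which holds automatically for finitely generated subgradients. For $J\subset I_0$, put
$$\theta(J):=\max\Big\{0,\ \limsup_{x\to0}\frac{-f_J(x)}{\|x\|}\Big\},$$
and define
$$\theta_N:=\inf_{J\subset I_0,\ |J|\le N}\theta(J),\qquad \omega:=\limsup_{x\to0}\frac{f(x)}{\|x\|},$$
$$\eta_m:=\sup_{\varepsilon>0}\ \inf\Big\{\Big\|\sum_{i\in J}\lambda_ix_i^*\Big\|\ \Big|\ J\subset I_0,\ |J|\le m,\ x_i\in B_\varepsilon,\ x_i^*\in\partial^Ff_i(x_i),\ \lambda_i\ge0,\ \sum_{i\in J}\lambda_i=1\Big\}.\tag{2}$$
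All these constants lie in $[0,L]$, and both sequences are nonincreasing. We have $\omega=0$ if and only if $f$ is Fréchet differentiable at 0. If $\eta_m=0$, the maximum rule holds with $m$ terms. The converse is true when $I_0=I$.

By continuity, inactive indices can be dropped from $J$ in Definition 2.1. Hence, if 0 is a Φ-subgradient, then
$$\text{for arbitrarily small }\alpha>0\text{ there is an }N<\Phi(\alpha)\text{ with }\theta_N\le\alpha.\tag{3}$$
Conversely, (3) with $\theta_N<\alpha$ implies that 0 is a Φ-subgradient.

The next lemma is a form of the standard decrease principle; cf. [10].

**Lemma 3.1** *Let $0<\zeta<\eta_m$. There is an $\varepsilon>0$ with the following property. If $J\subset I_0$, $|J|\le m$, $r>0$ and $\|x\|+r\le\varepsilon$, then some $y\in B_r(x)$ satisfies $f_J(y)\le f_J(x)-\zeta r$.*

*Proof* Take $\zeta<\zeta'<\zeta''<\eta_m$. Choose ε so that the functions are $L$-Lipschitz on $B_{2\varepsilon}$ and the infimum in (2), taken with $2\varepsilon$, exceeds $\zeta''$. By Theorem 2.1, all Fréchet subgradients of $f_J$ at points of $B_\varepsilon$ have norm at least $\zeta''$.

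If the assertion fails, then $f_J(x)\le\inf_{B_r(x)}f_J+\zeta r$. Ekeland's principle gives a point $z$ with $\|z-x\|\le\zeta r/\zeta'<r$ that minimizes $f_J+\zeta'\|\cdot-z\|$ on $B_r(x)$. The fuzzy sum rule then gives a subgradient of $f_J$ of norm less than $\zeta''$ at a point of this ball, a contradiction. □

Taking $x=0$, we obtain
$$\eta_N\le\theta_N.\tag{4}$$
This is the form that the estimate of [2, Corollary 5.3(i)] takes in our notation. Lemma 3.1 also shows that $0<\zeta<\eta_m$ implies the following condition.

**(D$_{m,\zeta}$)** For any $\gamma>0$ and all sufficiently small $t>0$, whenever $J\subset I_0$, $|J|\le m$, $r>0$ and $\|x\|+r\le t$, there is a $y\in B_r(x)$ with $f_J(y)\le(\omega+\gamma)t-\zeta r$.

The proof of the next theorem uses nested balls. Part (ii) adapts the counting argument which shows that uniformly porous subsets of $\mathbb R^n$ have dimension less than $n$; cf. [11].

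**Theorem 3.2** *Suppose* (D$_{m,\zeta}$) *holds with $0<\zeta\le L$.*

(i) *For all $N$, one has $\theta_N+\omega\ge L\,(\zeta/(3L))^{\lceil N/m\rceil}$.*

(ii) *If $\dim X<\infty$, there are $c,\beta>0$ such that $\theta_N+\omega\ge cN^{-\beta}$ for all $N$.*

*Proof* Fix $J\subset I_0$ with $|J|\le N$.

(i) Put $k:=\lceil N/m\rceil$ and write $J=J_1\cup\dots\cup J_k$ with $0<|J_s|\le m$. Let $\gamma>0$, let $t$ be small, and set
$$q:=\frac{\zeta}{3L}\le\frac13,\qquad r_s:=\tfrac23q^{s-1}t.$$
Then $\sum_sr_s\le t$ and $\sum_{j>s}r_j\le\frac32qr_s$. Starting from $x_0=0$, choose $x_s\in B_{r_s}(x_{s-1})$ with $f_{J_s}(x_s)\le(\omega+\gamma)t-\zeta r_s$.

The later steps increase $f_{J_s}$ by at most $\frac32Lqr_s=\zeta r_s/2$. Consequently,
$$-(\theta(J)+\gamma)t\le f_J(x_k)\le(\omega+\gamma)t-\zeta r_k/2=(\omega+\gamma-Lq^k)t.$$
Since γ and $J$ are arbitrary, (i) follows.

(ii) Put $q:=\zeta/(8L)$, and choose $K\ge2$ so that the unit ball contains a $q$-net of at most $K$ points. Set
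$$k:=\lfloor K\log N\rfloor+1,\qquad b:=\zeta q^k/8\ge Lq^2N^{-K\log(1/q)}.$$
It suffices to show that $\omega<b$ implies $\theta(J)\ge b$. Take $\gamma:=b-\omega$, a small $t$, and $r_s:=q^st$. Note that $bt\le\zeta r_s/8$ for $s\le k$.

We construct nested balls $B_{r_s}(x_s)$ and sets $R_s\subset J$ such that
$$|R_s|\le(1-1/K)^sN,\qquad f_i\le-bt\ \text{ on }B_{r_s}(x_s)\quad(i\in J\setminus R_s).$$
Start with $x_0=0$ and $R_0=J$. Given $s<k$, choose for each $i\in R_s$ a point $y_i\in B_{r_s/2}(x_s)$ with
$$f_i(y_i)\le bt-\zeta r_s/2\le-3\zeta r_s/8.$$
Some $x_{s+1}\in B_{r_s/2}(x_s)$ lies within $qr_s$ of $y_i$ for at least $|R_s|/K$ indices $i$. For these indices,
$$f_i\le-3\zeta r_s/8+2Lqr_s=-\zeta r_s/8\le-bt\quad\text{on }B_{r_{s+1}}(x_{s+1}).$$
Remove them from $R_s$ to obtain $R_{s+1}$.

By the choice of $k$, the set $R_k$ is empty. Thus $f_J(x_k)\le-bt$ with $x_k\in B_t$. Letting $t\downarrow0$ gives $\theta(J)\ge b$. □

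**Corollary 3.1** *For all $m$ and $N$,*
$$\eta_m\le3L\Big(\frac{\theta_N+\omega}{L}\Big)^{1/\lceil N/m\rceil}.\tag{5}$$

Unlike (4), this estimate controls short dual combinations by means of large primal subcollections.

**Corollary 3.2** *Suppose $\omega=0$, the gauge Φ is slow, and 0 is a Φ-subgradient. Then* (D$_{1,\zeta}$) *fails for every $\zeta>0$. In particular $\eta_1=0$, and hence $m(X,\Phi)=1$.*

*Proof* Suppose the condition holds. Decreasing ζ, we may assume $\zeta\le L$. By (3) and Theorem 3.2(i),
$$\Phi(\alpha)>\frac{\log(L/\alpha)}{\log(3L/\zeta)}$$
for arbitrarily small α. If $\dim X<\infty$, part (ii) similarly gives $\Phi(\alpha)>(c/\alpha)^{1/\beta}$. In either case Φ is not slow. □

## 4 Infinite Dimensional Spaces

In this section $\dim X=\infty$. We use the Josefson–Nissenzweig theorem [12, Chapter XII]: $X^*$ contains a weak\* null sequence $(u_n^*)$ of unit vectors. The following routine consequence supplies coordinates for our example.

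**Lemma 4.1** *There are $e_j\in X$ and $e_j^*\in X^*$ ($j\in\mathbb N$) such that $\langle e_k^*,e_j\rangle=\delta_{jk}$, $\|e_j\|\le3$, $\|e_j^*\|\le2$, and $(e_j^*)$ is weak\* null.*

*Proof* Suppose $k\ge0$ pairs have been chosen. Put $Tx:=\sum_{j\le k}\langle e_j^*,x\rangle e_j$ and $E:=\operatorname{span}\{e_1^*,\dots,e_k^*\}$. Then $\|T^*u_n^*\|\to0$, and the norm of $u_n^*$ on $\ker T$ equals $\operatorname{dist}(u_n^*,E)$.

Let $d$ be the lower limit of these distances. Along a subsequence realizing $d$, nearest points in $E$ converge to some $w$. Weak\* lower semicontinuity of the norm gives $\|w\|\le d$, so $1\le\|w\|+d\le2d$.

We can therefore choose an $n$, larger than those already used, and an $e_{k+1}\in\ker T$ such that
$$\|T^*u_n^*\|\le\frac1{k+1},\qquad\|e_{k+1}\|\le3,\qquad\langle u_n^*,e_{k+1}\rangle=1.$$
Set $e_{k+1}^*:=u_n^*-T^*u_n^*$. □

**Theorem 4.1** *Let $\Lambda_1\ge\Lambda_2\ge\dots\ge1$ and $\Pi_N:=\Lambda_1\cdots\Lambda_N$. There are positively homogeneous functions $f_i$ ($i\in\mathbb N$) on $X$, Lipschitz with modulus $2(\Lambda_1+1)$, such that $\sup_if_i\equiv0$ and*
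$$\frac1{3N^2\Pi_N}\le\eta_N\le\theta_N\le\frac{2\Lambda_1}{\Pi_N}\qquad(N\in\mathbb N).\tag{6}$$
*If $\Lambda_i=\Lambda\ge2$ for all $i$, then*
$$\tfrac1{12}\Lambda^{1-N}\le\eta_N\le\theta_N\le2\Lambda^{1-N}.\tag{7}$$

*Proof* Partition $\mathbb N$ into infinite sets $S_1,S_2,\dots$, and define
$$\psi_j(x):=\Lambda_i\sup_{k>j}|\langle e_k^*,x\rangle|-\langle e_j^*,x\rangle\quad(j\in S_i),\qquad f_i:=\inf_{j\in S_i}\psi_j.$$
Each $\psi_j$ is sublinear and has the stated Lipschitz modulus. Since $\psi_j(x)\to0$ as $j\to\infty$, we have $f_i\le0=f_i(0)$.

*Primal estimate.* Suppose $f_i(x)<-a<0$ for $i=1,\dots,N$. For each such $i$, select $j\in S_i$ with $\psi_j(x)<-a$. Arrange the selected numbers as $j_1>\dots>j_N$, with $j_r\in S_{i_r}$, and put $\xi_r:=\langle e_{j_r}^*,x\rangle$. Then
$$\xi_1>a,\qquad\xi_r>a+\Lambda_{i_r}\xi_{r-1}\quad(r\ge2).$$
Hence $2\|x\|\ge\xi_N>a\max\{N,\Pi_N/\Lambda_1\}$. It follows that
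$$\max_{i\le N}f_i(x)\ge-2\min\{1/N,\ \Lambda_1/\Pi_N\}\,\|x\|\qquad(x\in X).$$
This proves $\sup_if_i\equiv0$ and the upper bounds for $\theta_N$.

*Subgradients.* If $f_i(x)=0$, then $\partial^Ff_i(x)\subset\{0\}$. For any $t>0$ and all large $j\in S_i$,
$$f_i(x+te_j)\le\psi_j(x)-t\le-t/2.$$
Since $\|te_j\|\le3t$, the subdifferential is in fact empty.

If $f_i(x)<0$, the infimum defining $f_i(x)$ is attained at some $j\in S_i$. Then $\partial^Ff_i(x)\subset\partial^F\psi_j(x)$. By sublinearity, every Fréchet subgradient of $f_i$, at any point, is thus majorized by some $\psi_j$ with $j\in S_i$.

*Dual estimate.* Take subgradients $x_1^*,\dots,x_p^*$ of $p\le N$ functions with distinct indices. Number them so that $x_r^*\le\psi_{j_r}$, where $j_1>\dots>j_p$ and $j_r\in S_{i_r}$. Define
$$y_0:=0,\qquad y_r:=1+\Lambda_{i_r}y_{r-1},\qquad h:=\sum_{r=1}^py_re_{j_r}.$$
The numbers $y_r$ increase, so $\psi_{j_r}(h)=\Lambda_{i_r}y_{r-1}-y_r=-1$ for every $r$. Each convex combination of the $x_r^*$ therefore has norm at least $1/\|h\|$.

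The recursion gives $y_r\le N\Pi_N$, whence $\|h\|\le3N^2\Pi_N$. In the constant case, $y_r\le2\Lambda^{r-1}$ and $\|h\|\le12\Lambda^{N-1}$. Together with (4), this proves (6) and (7). □

**Corollary 4.1** *If $\dim X=\infty$ and Φ is not slow, there is a uniformly Lipschitz collection with $f\equiv0$ and $I_0=I$ for which 0 is a Φ-subgradient and $\eta_m>0$ for all $m$. Hence $m(X,\Phi)=\infty$.*

*Proof* For some $\kappa>0$, we have $\Phi(\alpha)>\kappa\log(1/\alpha)$ along a sequence $\alpha\downarrow0$. Use (7) with $\Lambda\ge2$ and $\log\Lambda>1/\kappa$. The least $N$ with $2\Lambda^{1-N}<\alpha$ is asymptotic to $\log(1/\alpha)/\log\Lambda$. It is therefore eventually smaller than Φ(α) along this sequence. □

**Remark 4.1** By (7), the estimate (4) is attained within a factor of 24 for all $N$ at once. Letting $\Lambda\to\infty$ shows that the exponent in (5) is optimal whenever $m$ divides $N$.

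Taking $\Pi_N=\exp(N^{1/p})$ with $p\ge1$ in (6) gives further examples. For these, the primal and the dual numbers of functions needed for accuracy α are both asymptotic to $\log^p(1/\alpha)$.

**Remark 4.2** For $f_i=-|\langle a_i^*,\cdot\rangle|$ with $\|a_i^*\|=1$, Ball's plank theorem [13] gives $\theta_N\ge1/N$. One may ask for a similar polynomial bound for nonpositive uniformly Lipschitz functions whose Fréchet subgradients are bounded away from zero. Theorems 3.2(ii) and 4.1 show that such a bound exists exactly when $X$ is finite dimensional.

## 5 Finite Dimensional Spaces

We first improve the Carathéodory bound from $n+1$ to $n$. The reason is that a function has at most one global maximum point if convex combinations of any $n$ of its subgradients stay away from zero. The proof uses standard properties of Moreau envelopes; see [14, 15].

**Lemma 5.1** *Equip $\mathbb R^n$ with the Euclidean norm. Let $A\subset\mathbb R^n$ be compact, and suppose that every convex combination of at most $n$ points of $A$ has norm at least $\zeta>0$. Let $g:\mathbb R^n\to\mathbb R$ be Lipschitz, with $g\le0=g(0)$ and $\partial^Fg(y)\subset A$ for all $y$. Then $g(x)\le-\zeta\|x\|/2$ for all $x$.*

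*Proof* For $\nu>0$, let
$$G(x):=\min_y\Big\{g(y)+\frac{\|x-y\|^2}{2\nu}\Big\}.$$
Then $G\le0$, and $G\to g$ uniformly as $\nu\downarrow0$. Let $D(x)$ be the convex hull of the vectors $(x-y)/\nu$, where $y$ runs over the compact set of minimizers. These vectors belong to $\partial^Fg(y)\subset A$. The function $G-\|\cdot\|^2/(2\nu)$ is concave, and by Danskin's formula its superdifferential at $x$ is $D(x)-x/\nu$.

A boundary point of $D(x)$ lies in a supporting hyperplane. By Carathéodory's theorem, it is a convex combination of at most $n$ points of $A$. Thus the open ball of radius ζ about 0 is either disjoint from $D(x)$ or contained in it. In the second case, call $x$ a *peak*.

Let $P(x)$ be the maximizer of the strongly concave function $z\mapsto G(z)-\|z-x\|^2/\nu$. The map $P$ is continuous, and
$$z=P(x)\iff2(z-x)/\nu\in D(z).$$
With $\rho:=\nu\zeta/2$, we obtain three facts.

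- If $z$ is a peak and $\|x-z\|<\rho$, then $P(x)=z$.
- If $\|P(x)-x\|<\rho$, then $P(x)$ is a peak.
- If $\|P(x)-x\|\ge\rho$, then $G(P(x))-G(x)\ge\|P(x)-x\|^2/\nu\ge\frac\zeta2\|P(x)-x\|$.

Since $G\le0$, every orbit of $P$ eventually makes a step shorter than ρ. It then stays at a peak $z(x)$, where $x$ is the starting point. Adding up the steps gives
$$\|x-z(x)\|\le\rho-2G(x)/\zeta.$$
By the first fact and the continuity of the iterates of $P$, the map $z(\cdot)$ is locally constant. Hence it is constant, and
$$\|x\|\le2\rho-2\big(G(x)+G(0)\big)/\zeta.$$
Let $\nu\downarrow0$. □

**Theorem 5.1** *If $\dim X=n$, $\omega=0$, and 0 is a finitely generated subgradient, then $\eta_n=0$.*

*Proof* The assertion does not depend on the norm, so we use the Euclidean one. Suppose $\eta_n>2\zeta>0$, and choose a small ε for which the infimum in (2) exceeds $2\zeta$. For $i\in I_0$, let $A_i$ be the closure of $\bigcup_{x\in B_\varepsilon}\partial^Ff_i(x)$.

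The sets $A_i$ are nonempty compact subsets of one ball. We can therefore partition $I_0$ into finitely many classes so that, within a class, their Hausdorff distances are at most ζ. Let $F$ be the union of the classes with fewer than $n$ elements. This set is finite.

Fix $i\in I_0\setminus F$. Any $n$ points of $A_i$ can be approximated within ζ by points of sets $A_j$ with $n$ distinct indices. Thus $A_i$ satisfies the assumption of Lemma 5.1. We claim that
$$\limsup_{x\to0}f_i(x)/\|x\|\le-\zeta/2.\tag{8}$$

Let $x_k\to0$ realize the upper limit, and put $t_k:=\|x_k\|$. Passing to a subsequence, we may assume that $x_k/t_k\to u$ and that $g_k:=f_i(t_k\,\cdot)/t_k$ converges locally uniformly to a Lipschitz function $g$. Since $\omega=0$, we have $g\le0=g(0)$.

If $a\in\partial^Fg(y)$, there is a $C^1$ function φ with $\nabla\varphi(y)=a$ such that $g-\varphi$ has a strict local minimum at $y$ [14, Proposition 8.5]. The functions $g_k-\varphi$ have local minimizers $y_k\to y$. Then $\nabla\varphi(y_k)\in\partial^Ff_i(t_ky_k)\subset A_i$, and so $a\in A_i$. Lemma 5.1 now gives $g(u)\le-\zeta/2$, which is (8).

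Take any $J\subset I_0$ with $\theta(J)<\zeta/2$. By (8), indices outside $F$ do not attain the maximum $f_J$ in a punctured neighborhood of 0. Hence $F\ne\emptyset$ and $\theta(F)\le\theta(J)$. Finite generation yields $\theta_{|F|}=0$. Then (5) gives $\eta_1=0$, contradicting $\eta_1\ge\eta_n>0$. □

We next show that $n-1$ terms may be too few, even when $\theta_N$ decays like an arbitrarily high power of $1/N$. The functions below vanish on Cantor sets of dimension close to $n$. Their subgradients, however, lie on finitely many segments with a common endpoint.

**Theorem 5.2** *For any $n\ge2$ and $\beta>0$, there is a countable uniformly Lipschitz collection on $\mathbb R^n$ such that $f\equiv0$, $I_0=I$, $\theta_N=O(N^{-\beta})$ and $\eta_{n-1}>0$.*

*Proof* We use the maximum norm. Put
$$\ell_0(x):=-\frac{x_1+\dots+x_n}n,\qquad\ell_l(x):=x_l\ \ (1\le l\le n),\qquad p:=2n\max_{0\le l\le n}\ell_l.$$
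Then $|\ell_l(x)|\le\|x\|\le p(x)\le2n\|x\|$. Fix an integer $q\ge4$, and set
$$Q:=32nq,\qquad M:=24nQ,\qquad L:=2nM,\qquad r_k:=Q^{-k}\ \ (k\in\mathbb Z).$$

*Step 1: centers.* Let $C_0:=\{0\}$ and
$$C_k:=\Big\{4\sum_{t=1}^kQ^{-t}d_t\ \Big|\ d_t\in\{0,\dots,q-1\}^n\Big\}\subset B_{1/16}.$$
For a vector $u$ with $6\le\|u\|\le15$, define
$$Z_k:=\{0\}\cup\bigcup_{j\le k}r_j(u+C_{k-j})\qquad(k\in\mathbb Z).$$
Differences of points within one block $r_j(u+C_{k-j})$ belong to $4r_k\mathbb Z^n$. The norms of the points of this block lie in $[5r_j,16r_j]$. Hence distinct points of $Z_k$ are at least $4r_k$ apart.

Also $Z_k\subset Z_{k+1}$, and each point of $Z_{k+1}$ is within $4qr_{k+1}=r_k/(8n)$ of $Z_k$. Summing over the levels, we obtain
$$\operatorname{dist}(z,Z_k)\le\frac{r_k}{4n}\qquad(z\in Z_{k'},\ k'>k).\tag{9}$$
Call a pair $(z,k)$ with $z\in Z_k$ a *node* of level $k$. Say that it is *close* to $x$ iff $\|x-z\|<2r_k$. At most one node of each level is close to $x$. By (9),
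$$\text{if a node of level greater than }k\text{ is close to }x,\text{ then }\operatorname{dist}(x,Z_k)\le\frac{r_k}{2n}.\tag{10}$$

*Step 2: functions.* Define
$$b_{z,k}(x):=\max\big\{2r_k+\ell_0(x-z),\ M(p(x-z)-r_k)\big\},\qquad g_u:=\inf_{(z,k)}b_{z,k}.$$
We have $b_{z,k}\ge r_k/2$: use the first entry of the maximum if $\|x-z\|\le3r_k/2$, and the second otherwise. Thus $g_u$ is nonnegative and $L$-Lipschitz. Since $b_{z,k}(z)=2r_k$ and the sets $Z_k$ increase, $g_u$ vanishes on all of them.

If $(z,k)$ is close to $x$, then $b_{z,k}(x)\le2Lr_k$. If $\|x-z\|\le r_k/(2n)$, then the first entry is strictly larger than the second and is at most $3r_k$.

Suppose $(z,k)$ is not close to $x$, and put $d:=\|x-z\|$. Choose $j$ with $4nd\le r_j<4nQd$. Then $j<k$, and (9) gives a point $z'\in Z_j$ with $\|x-z'\|\le r_j/(2n)$. Hence
$$b_{z',j}(x)\le3r_j<Md/2\le b_{z,k}(x).$$
So only nodes close to $x$ matter in the infimum, and only they can attain it.

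*Step 3: subgradients of $-g_u$.* Suppose $g_u(x)=0$. Then nodes $(z,k)$ with arbitrarily large $k$ are close to $x$. For such a node, take $y$ with $\|y-z\|=r_k$. Then $\operatorname{dist}(y,Z_k)=r_k$, so by (10) no node of greater level is close to $y$. Thus $g_u(y)\ge r_k/2$, while $\|y-x\|<3r_k$. As $x$ maximizes $-g_u$, it follows that $\partial^F(-g_u)(x)=\emptyset$.

Now suppose $g_u(x)>0$. The bounds $r_k/2\le b_{z,k}\le2Lr_k$ for close nodes show that only finitely many levels matter near $x$. Hence only finitely many nodes do. Near $x$, therefore, $g_u$ is the minimum of those $b_{z,k}$ which attain the infimum at $x$.

These nodes have distinct levels. By (10), all of them except the one of greatest level satisfy $\|x-z\|\le r_k/(2n)$. The corresponding functions are affine near $x$, with slope $\ell_0$. The remaining function has an affine minorant, exact at $x$, with a slope $a\in\{\ell_0,L\ell_0,\dots,L\ell_n\}$. For $y$ near $x$, we obtain
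$$g_u(y)-g_u(x)\ge\min\{\ell_0(y-x),\ a(y-x)\}.$$
Therefore $\partial^F(-g_u)(x)\subset-\operatorname{conv}\{\ell_0,a\}$.

Our collection consists of the functions
$$f_{s,u}(x):=-2^sg_u(2^{-s}x),\qquad s\in\mathbb Z,\ \ 0\le s\le\log_2Q,\ \ u\in\mathbb Q^n,\ \ 6\le\|u\|\le15.$$
A convex combination of at most $n-1$ of their subgradients has the form $-\sum_{l=0}^n\mu_l\ell_l$. Here $\mu_l\ge0$, $\sum_l\mu_l\ge1$, and $\mu_{l'}=0$ for some $l'\ge1$.

Let $h$ have the coordinate $1-2n$ in position $l'$ and 1 elsewhere. Then $\ell_l(h)=1$ for all $l\ne l'$. Consequently $\eta_{n-1}\ge1/(2n-1)$.

*Step 4: primal estimate.* Let $k\ge1$ and $x\ne0$. Choose $j\in\mathbb Z$ and an admissible $s$ so that $y:=x/(2^sr_j)$ satisfies $7\le\|y\|<14$. Expansion in base $Q$ gives
$$y/4=v+\sum_{t=1}^kQ^{-t}(d_t+qw_t)+R,$$
where
$$v\in\{-4,\dots,3\}^n,\quad d_t\in\{0,\dots,q-1\}^n,\quad w_t\in\{0,\dots,32n-1\}^n,\quad\|R\|<Q^{-k}.$$
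Put $u:=4v+4q\sum_tQ^{-t}w_t$. Then $y$ is within $4Q^{-k}$ of $u+C_k$. In particular $\|y-u\|\le1$, so $u$ is admissible. Since $g_u$ vanishes on $r_j(u+C_k)$,
$$f_{s,u}(x)\ge-4L\,2^sr_jQ^{-k}\ge-LQ^{-k}\|x\|.$$
This proves $f\equiv0$. For fixed $k$, at most $N_k:=8^n(32n)^{nk}(1+\lfloor\log_2Q\rfloor)$ pairs $(s,u)$ occur, so $\theta_{N_k}\le LQ^{-k}$. It remains to choose $q$ so large that $Q\ge(32n)^{n\beta}$. □

**Corollary 5.1** *If $\dim X=n$ and Φ is not slow, then $m(X,\Phi)=n$.*

*Proof* Theorem 5.1 gives the upper bound and settles the case $n=1$. Let $n\ge2$. For some $s>0$, we have $\Phi(\alpha)>\alpha^{-s}$ along a sequence $\alpha\downarrow0$. Apply Theorem 5.2, whose conclusion does not depend on the norm, with $\beta=2/s$. For $N:=\lfloor\alpha^{-s}\rfloor$ we get $\theta_N=O(\alpha^2)$. Hence 0 is a Φ-subgradient, while $\eta_{n-1}>0$. □

**Remark 5.1** Both assumptions of Theorem 5.1 are needed. The collection $\{\ell_0,\dots,\ell_n\}$ is finite, but its supremum is not differentiable at 0. The collection $\{-p(\cdot-z)\}_{z\in\mathbb R^n}$ has supremum 0, but 0 is not a finitely generated subgradient. In both cases, (1) with $x^*=0$ and small ε requires $n+1$ terms.

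## 6 Optimality Conditions

### 6.1 Minimax problems

A point $\bar x$ is Fréchet Φ-stationary for the problem of minimizing $f$ if and only if 0 is a Φ-subgradient of $f$ at $\bar x$ [2, Proposition 6.1]. Corollary 3.2 and Theorem 5.1 therefore sharpen [2, Corollary 6.1] as follows.

**Corollary 6.1** *Let the $f_i$ be uniformly Lipschitz near a Fréchet Φ-stationary point $\bar x$ at which $f$ is Fréchet differentiable.*

(i) *If Φ is slow, then for any $\varepsilon>0$ there are $i\in I_0$, $x\in B_\varepsilon(\bar x)$ and $x^*\in\partial^Ff_i(x)$ with $\|x^*\|<\varepsilon$.*

(ii) *If $\dim X=n$, then for any $\varepsilon>0$, condition* (1) *holds with $x^*=0$, $J\subset I_0$ and $|J|\le n$.*

### 6.2 Inequality constraints

Let $Y$ be an Asplund space with $\dim Y\ge2$, and let $0\notin I$. Consider the problem
$$\text{minimize }f_0(y)\quad\text{subject to}\quad f_i(y)\le0,\ \ i\in I.\tag{11}$$
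We say that (11) is *smooth at* $\bar y$ iff

- the functions $f_i$ ($i\in I$) are uniformly Lipschitz near $\bar y$;
- both $f_0$ and $f=\sup_{i\in I}f_i$ vanish at $\bar y$ and have nonzero Fréchet derivatives there.

Following [2, Definition 6.4], $\bar y$ is *Fréchet Φ-stationary* iff, for arbitrarily small $\alpha>0$, there is a $J$ with $|J|<\Phi(\alpha)$ such that
$$\max\{f_0(y),f_J(y)\}>-\alpha\|y-\bar y\|\quad\text{for all }y\ne\bar y\text{ near }\bar y.\tag{12}$$
We say that *$m$ multipliers suffice* iff, for any $\varepsilon>0$, there are $J\subset I_0$ with $|J|\le m$, points $y_i\in B_\varepsilon(\bar y)$, subgradients $y_i^*\in\partial^Ff_i(y_i)$ and numbers $\lambda_i\ge0$ such that
$$\Big\|\nabla f_0(\bar y)+\sum_{i\in J}\lambda_iy_i^*\Big\|<\varepsilon.$$

**Theorem 6.1**

(i) *If Φ is slow for $Y$, then one multiplier suffices at every Fréchet Φ-stationary point at which* (11) *is smooth.*

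(ii) *If Φ is not slow, there is a problem* (11)*, smooth at a Fréchet Φ-stationary point, for which $m$ multipliers do not suffice for any positive integer $m<\dim Y-1$. Its objective is linear and its feasible set is a half-space.*

*Proof* An equivalent norm only rescales α by a constant, which does not affect slowness. We may thus take $\bar y=0$ and $Y=X\times\mathbb R$ with the maximum norm.

(i) Choose the decomposition so that $\nabla f(0)=(0,1)$. By (12), the derivatives of $f_0$ and $f$ have no common descent direction. Hence $\nabla f_0(0)=(0,-\lambda)$ with $\lambda>0$.

Let $\alpha\le\lambda/2$ and $J$ satisfy (12). For small $x\ne0$, the point $y:=(x,2\alpha\|x\|/\lambda)$ satisfies $\|y\|=\|x\|$ and $f_0(y)\le-\alpha\|x\|$. Thus $f_J(y)>-\alpha\|x\|$, and
$$f_J(x,0)>-(1+2L/\lambda)\,\alpha\|x\|.$$
The collection $\{f_i(\cdot,0)\}$ on $X$ therefore satisfies the assumptions of Corollary 3.2, with a rescaled gauge.

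Suppose one multiplier does not suffice. Then there is a $\kappa>0$ such that
$$\|(0,1)-\mu y^*\|\ge3\kappa\tag{13}$$
for all $\mu\ge0$ and all Fréchet subgradients $y^*$ of active constraints at points of $B_\kappa$. Put $c:=\min\{1,\kappa/L\}$. We show that $\{f_i(\cdot,0)\}$ satisfies (D$_{1,c/4}$), which contradicts Corollary 3.2.

Let $\gamma>0$, let $t$ be small, and let $i\in I_0$, $\|x\|+r\le t$ and $\sigma:=cr$. Suppose that $f_i(u,0)>\gamma t-\sigma/4$ for all $u\in B_r(x)$. On the cylinder $B_r(x)\times[-\sigma,0]$, consider
$$\varphi(u,s):=f_i(u,s)-s/2+\kappa\|u-x\|.$$
Differentiability of $f$ gives $\varphi(x,-\sigma)\le\gamma t-\sigma/2$. On the other hand, $\varphi>\gamma t-\sigma/4$ wherever $s=0$ or $\|u-x\|=r$.

For any $\delta>0$, Ekeland's principle thus gives a point $z$, lying on neither of these two parts of the boundary, that minimizes $\varphi+\delta\|\cdot-z\|$ on the cylinder. Near $z$, the only constraint is $s\ge-\sigma$. By the fuzzy sum rule, $f_i$ has a subgradient $(u^*,\tau)$ at a point near $z$ with
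$$\|u^*\|\le\kappa+2\delta,\qquad\tau\ge\tfrac12-2\delta.$$
For small δ, this violates (13) with $\mu=1/\tau$. Hence (D$_{1,c/4}$) holds.

(ii) If $\dim Y=2$, no such $m$ exists, and the problem below with the single function $g_1\equiv0$ will do. Otherwise, let $\{g_i\}$ be the collection on $X$ from the proof of Corollary 4.1 or 5.1. Put
$$f_0(x,s):=s,\qquad f_i(x,s):=g_i(x)-s.$$
Then $f(x,s)=-s$, so the problem is smooth at 0 and its feasible set is a half-space. Since $\max\{f_0,f_J\}(x,s)\ge g_J(x)/2$, the origin is Φ-stationary.

Let $m<\dim X$. Convex combinations of subgradients of at most $m$ of the $g_i$ have norm at least some $c_m>0$. With $\lambda:=\sum_{i\in J}\lambda_i$, every residual with $|J|\le m$ is therefore at least
$$\lambda c_m+|1-\lambda|\ge\min\{c_m,1\}.\qquad\square$$

**Remark 6.1** In part (ii), every subgradient of a constraint has last coordinate $-1$. The Fréchet normal constraint qualification [2, Definition 6.5] thus holds, and so do all the other assumptions of [2, Corollary 6.6].

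## 7 Concluding Remarks

For uniformly Lipschitz collections whose supremum is differentiable at the reference point, the gauge of [1, 2] determines the worst-case length of the maximum rule. Slow gauges reduce the rule to a single term. All other gauges allow the worst possible behavior: $n$ terms in dimension $n$, and no bounded number in infinite dimensions.

We have not treated non-Lipschitz collections. Nor have we determined whether the lower bound $\dim Y-1$ in Theorem 6.1(ii) is exact in finite dimensions.

## References

1. Kruger, A.Y., López, M.A.: Stationarity and regularity of infinite collections of sets. J. Optim. Theory Appl. **154**(2), 339–369 (2012).
2. Kruger, A.Y., López, M.A.: Stationarity and regularity of infinite collections of sets. Applications to infinitely constrained optimization. J. Optim. Theory Appl. **155**(2), 390–416 (2012).
3. Mordukhovich, B.S., Phan, H.M.: Rated extremal principles for finite and infinite systems. Optimization **60**(7), 893–923 (2011).
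4. Ledyaev, Yu.S., Treiman, J.S.: Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions. Russian Math. Surveys **67**(2), 345–373 (2012).
5. Mordukhovich, B.S., Nghia, T.T.A.: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. SIAM J. Optim. **23**(1), 406–431 (2013).
6. Pérez-Aros, P.: Subdifferential formulae for the supremum of an arbitrary family of functions. SIAM J. Optim. **29**(2), 1714–1743 (2019). Numbering as in arXiv:1801.00724.
7. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, Exp. 5 (1980–1981).
8. Ivanov, G., Kadets, V.: Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093 (2026).
9. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I: Basic Theory. Springer, Berlin (2006).
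10. Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998).
11. Luukkainen, J.: Assouad dimension: antifractal metrization, porous sets, and homogeneous measures. J. Korean Math. Soc. **35**(1), 23–76 (1998).
12. Diestel, J.: Sequences and Series in Banach Spaces. Springer, New York (1984).
13. Ball, K.: The plank problem for symmetric bodies. Invent. Math. **104**, 535–543 (1991).
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998).
15. Cannarsa, P., Sinestrari, C.: Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Birkhäuser, Boston (2004).
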